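# Tight Correlation Thresholds for Non-negative Matrix Factorization from a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative matrix factorization is often applied to data whose features tend to occur together. Li and Liang (2017) proved that alternating gradient descent recovers the features from a warm start under strong pairwise correlations, but it was not known how much correlation can be tolerated. This paper determines the answer in their model up to absolute constants. For sparsity $r$, conditioning $\lambda$ and decay order $q$, the critical normalized correlation is
$$\min\{\lambda^{(q+1)/q},\ (\lambda/r)^{(q+2)/(q+1)}\},$$
which is $\lambda/r$ for binary weights. Above this level we construct different ground truths that generate the same data. Below it we give a polynomial time algorithm. We also show that alternating gradient descent cannot reach the threshold. For every choice of its hyperparameters it fails at correlation of order $\lambda/r^2$, and this bound is tight for a natural class of algorithms.

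## 1 Introduction

Non-negative matrix factorization (NMF) explains a data point $y$ as a combination $A^*x$ of $D$ features with non-negative weights $x$. It is a standard method for text and images (Lee & Seung, 1999). In such data the weights are far from independent, since related topics appear in the same documents (Blei & Lafferty, 2006).

Li and Liang (2017) gave a recovery guarantee that allows for this. They assume that $\|x\|_1\le r$, and that $\mathbb E[xx^\top]$ has diagonal entries at most $2k/D$, off-diagonal entries at most $m/D^2$, and eigenvalues at least $\lambda k/D$. For fractional weights they add a decay condition of order $q$, which makes small non-zero values rare. Their algorithm, Alternating Non-negative gradient Descent (AND), converges from an initialization with constant error $\ell$ if the *normalized correlation* $\rho=m/(kD)$ is small enough.

Their bound on $\rho$ loses at least a fifth power of the sparsity. For fractional weights it also loses a factor $D^{1/q}$. Each loss could be due to the analysis, the algorithm, or the problem. In this paper we find the exact limit imposed by the problem, and a stricter limit imposed by the algorithm.

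### 1.1 Contributions

The table lists the relevant values of $\rho$, with absolute constants omitted.

| | binary weights | order-$q$ decay |
|---|---|---|
| AND succeeds below (Li & Liang) | $\lambda^4/r^5$ | $D^{-1/q}\lambda^{4+4/q}/r^{5+6/(q+1)}$ |
| AND fails above (this paper) | $\lambda/(r\ell)^2$ | $\lambda/(r\ell)^2$ |
| Tight threshold over all algorithms (this paper) | $\lambda/r$ | $\min\{\lambda^{\frac{q+1}{q}},(\lambda/r)^{\frac{q+2}{q+1}}\}$ |

#### 1.1.1 A lower bound for every algorithm

Above the threshold, two instances satisfy all the assumptions, share an initialization, and generate the same distribution of $y$. For finite $q$ this happens however accurate the initialization is.

#### 1.1.2 A matching algorithm

Below the threshold, a polynomial time algorithm recovers $A^*$ from a constant-error initialization. Its sample size does not depend on the target accuracy. In particular, the factor $D^{1/q}$ is unnecessary. For $q=1$ and constant $k,r,\lambda$, the earlier bound allows only $m=O(1)$, the level of independent coordinates. The true threshold is $m=\Theta(D)$.

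#### 1.1.3 An earlier barrier for alternating descent

No analysis or tuning of AND can replace $r^5$ by a power below $r^2$. As an illustration, take binary weights with $k=r$, $m=\Theta(r^2)$ and constant $\lambda$, which are the orders of magnitude for uniformly random $r$-sparse vectors. The earlier guarantee reaches sparsity $D^{1/6}$. No guarantee for AND under these assumptions can pass $D^{1/3}$. The optimal sparsity is $D^{1/2}$.

## 2 Related Work

**Provable NMF.** NMF is hard in general and tractable under separability (Arora et al., 2012). Li et al. (2016) analyzed alternating updates for independent weights. The closest work is Li and Liang (2017), whose model we adopt. To our knowledge, their Theorems 1 and 4 are the best published guarantees in this model, and no impossibility result in terms of $m$ has been published.

**Dictionary learning.** Complete dictionaries can be learned when supports are Bernoulli (Spielman et al., 2012), even at linear sparsity by alternating minimization from a close start (Liang et al., 2022). Barak et al. (2015) and Anandkumar et al. (2014) allow dependence under conditions on higher moments. Awasthi and Vijayaraghavan (2018, Proposition 4.8) showed, with an example built on four features, that arbitrary supports can destroy identifiability. Cohen and Gillis (2019) studied identifiability through the hyperplanes spanned by all but one feature, a viewpoint that we also use. These works do not give a threshold in terms of pairwise moments.

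**Robust estimation.** Our algorithm fits a hyperplane in the presence of outliers, as in Lerman et al. (2015). Choosing sample weights under a spectral constraint is an idea from robust statistics (Diakonikolas et al., 2016). Our contraction argument resembles that of Bhatia et al. (2015) for robust regression. The new ingredients are a sharp spectral bound for the outliers and a ridge step that makes a constant-error initialization sufficient.

## 3 Problem and Definitions

We write $e_i$ for a standard basis vector, $\mathbf 1_S$ for the indicator vector of $S$, and $x_{-i}$ for $x$ with its $i$-th entry set to zero. The data are i.i.d. samples of $y=A^*x$, where $A^*\in\mathbb R^{W\times D}$ has full column rank and $x$ has an unknown distribution $\mu$. Throughout,
$$p=k/D,\qquad \rho=m/(kD),\qquad \Delta=\mathbb E[xx^\top].$$
The first three definitions are from Li and Liang (2017).

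**Definition 1 (General correlation conditions, GCC).** We have $x\in[0,1]^D$ and $\|x\|_1\le r$. Moreover, $\Delta_{ii}\le2p$, $\Delta_{ij}\le\rho p$ for $i\ne j$, and $\Delta\succeq\lambda pI$ with $\lambda>0$.

**Definition 2 (Order-$q$ decay).** For $1\le q<\infty$, we require $\Pr[x_i\le\alpha\mid x_i\ne0]\le\alpha^q$ for all $i$ and all $\alpha>0$. The case $q=\infty$ means $x\in\{0,1\}^D$.

**Definition 3 ($\ell$-initialization).** We have $A_0=A^*(\Sigma+E)$, where $\Sigma$ is diagonal with $\|\Sigma-I\|_2\le1/4$, and $E$ has zero diagonal with $\|E\|_2\le\ell<1$.

An *instance* is a pair $(A^*,\mu)$ with $\mu$ satisfying Definitions 1 and 2. As in the earlier work, recovery is up to column scaling:
$$\mathrm{err}(A,A^*)=\inf\{\|A-A^*\Sigma\|_2:\ \Sigma\text{ diagonal},\ \Sigma\succeq I/2\}.$$

**Definition 4 (Ambiguity).** The problem is *$\epsilon$-ambiguous* if, for every $A_0$ of full column rank, there are two instances such that:

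1. $A_0$ is an $\ell$-initialization for both;
2. they generate the same distribution of $y$;
3. every matrix has error at least $\epsilon\,\sigma_{\min}(A_0)$ on one of them.

Every algorithm then makes this error with probability at least $1/2$ on some instance, whatever its sample size and running time.

Our lower bounds assume
$$r\ge2,\qquad \lambda\le1/32,\qquad k\lambda\le r/32. \tag{1}$$
GCC itself forces $\lambda\le2$ and $k\lambda\le\operatorname{tr}\Delta\le r$. The last two restrictions therefore cost only constant factors.

## 4 Construction and Algorithm

**The hard distributions.** Let $h=\lfloor r/2\rfloor$, so that $r/4\le h\le r/2$. Fix integers $n\ge h$ and $1\le u\le n$, and put $\pi=8\lambda n/h^2$. Partition $[D]$ into sets $S_+,S_-,U$ of sizes $n,n,u$, and a remainder $O$. For $t\in[0,1]$, define $\mu_t$ by the following table, with all remaining probability on $x=0$.

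| type | vector $x$ | probability |
|---|---|---|
| single | $e_i$, for $i\in U$ | $p$ each |
| pair | $e_a+e_b$, for $a\in S_+$, $b\in S_-$ | $4\lambda p/n$ each |
| burst | $\mathbf 1_R+t\mathbf 1_U$, with $R$ a uniform $h$-subset of $S_+$ | $\pi p$ in total |
| filler | $\mathbf 1_R$, with $R$ a uniform $h$-subset of $O$ | $2\lambda p\lvert O\rvert/h$ in total |

Set
$$v=\mathbf 1_{S_+}-\mathbf 1_{S_-},\qquad F=\mathbf 1_Uv^\top/h,\qquad\text{so that }\|F\|_2=\sqrt{2nu}/h.$$
The value $\langle v,x\rangle$ is $h$ on bursts and zero otherwise. Hence $\mu_t$ is the image of $\mu_0$ under $I+tF$.

**The matching algorithm.** The algorithm takes $N$ samples and computes $z=A_0^\dagger y$ for each. Write $\hat{\mathbb E}$ for the sample average and $C=\hat{\mathbb E}[zz^\top]$. For $b\in\mathbb R^D$ and sample weights $w\in[0,1]^N$, let
$$\|b\|_C^2=\hat{\mathbb E}\langle b,z\rangle^2,\qquad \|b\|_w^2=\hat{\mathbb E}[w\langle b,z\rangle^2].$$

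> **Algorithm 1.** For each $i\in[D]$:
>
> 1. Choose $\tau>0$ with $\tau[(C+\tau I)^{-1}]_{ii}\in[\frac13,\frac23]$. Let $b_0$ be $(C+\tau I)^{-1}e_i$, scaled so that $\|b_0\|_C=1$. Let $H=\{f:f^\top Cb_0=0\}$.
> 2. For $j=0,\dots,J-1$:
>    - (Reweight) Find $w\in[0,1]^N$ such that $\|b_j\|_w\le2\cdot2^{-j}$, and $\|f\|_w^2\ge\frac34\|f\|_C^2$ for all $f\in H$.
>    - (Update) Let $b_{j+1}$ minimize $\|b\|_w$ over $b\in b_0+H$.
> 3. Let the $i$-th row of $\hat M$ be $b_J/(b_J)_i$.
>
> Output $A=A_0\hat M^{-1}$.

Reweighting is a semidefinite feasibility problem, and the update is a least squares problem. Running times below count arithmetic operations.

## 5 Result for a Simplified Case

We begin with binary weights.

**Theorem 1 (Main, binary).** *There is an absolute constant $c>0$ such that the following hold for $q=\infty$.*

*(a) Assume (1), $\ell\ge4/\sqrt r$ and $D\ge3(k+r)r$. If $m\ge750\,kD\lambda/r$, then the problem is $(\ell/6)$-ambiguous.*

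*(b) If $\ell\le1/32$ and $m\le c\,kD\lambda/r$, then Algorithm 1 recovers $A^*$ to any accuracy, with high probability, from $O(\frac{rD}{k\lambda}\log D)$ samples.*

A condition $\ell=\Omega(1/\sqrt r)$ is necessary in (a). If $\ell\le1/(12\sqrt r)$, then comparing the entries of $A_0^\dagger y$ with $1/2$ returns $x$ exactly, whatever the correlation.

Call an algorithm *conservative* if it returns $A_0$ on every instance where $y\in A_0\{0,1\}^D$ almost surely. Such an algorithm keeps an exact binary factorization when it is given one.

AND is conservative. It decodes $z=\phi_\alpha(A_0^\dagger y)$, where $\phi_\alpha$ zeroes the entries below $\alpha$, and adds $\eta(y-Az)z^\top$ to its working matrix $A$. At the end of a stage, $A$ replaces $A_0$ in the decoder. If $y=A_0x'$ with $x'$ binary, then $z=x'$ for $\alpha\le1$ and $z=0$ for $\alpha>1$. Every update is therefore zero, for all thresholds, step sizes, batch sizes and stage lengths.

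**Theorem 2 (Conservative algorithms).** *There is an absolute constant $c>0$ such that the following hold for $q=\infty$ and $\ell\ge4/\sqrt r$.*

*(a) Assume (1), $D\ge(k+r)(r\ell)^2$ and $m\ge512\,kD\lambda/(r\ell)^2$. For every $A^*$, there are an instance $(A^*,\mu)$ and an $\ell$-initialization on which every conservative algorithm has error at least $\ell\sigma_{\min}(A^*)/2$.*

*(b) If $\ell\le1/32$ and $m\le c\,kD\lambda/(r\ell)^2$, then a conservative algorithm recovers $A^*$ to any accuracy, with high probability, from $O(\frac{(r\ell)^2D}{k\lambda}\log D)$ samples in polynomial time.*

For constant $\ell$, conservative algorithms thus lose a factor $\Theta(r)$. Binary weights satisfy every decay condition, so (a) also limits AND for every finite $q$. Appendix A.4 shows that the spurious fixed point in (a) is stable.

### 5.1 Intuition

The condition $\Delta\succeq\lambda pI$ requires the data to vary in every direction. It does not require this to happen often. When $n=h$, a burst has squared length about $r$ along $v$. Bursts of total probability about $\lambda p/r$ can therefore supply all the required variation in that direction.

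Attaching the features in $U$ to every burst is a linear change of coordinates. Because bursts are rare, it creates normalized correlation only about $\lambda/r$. Both $\mu_0$ and $\mu_1$ are then valid explanations of the same data.

To defeat a conservative algorithm, only $\mu_0$ needs to satisfy GCC. We may then spread the bursts over $n\approx(r\ell)^2$ coordinates, which lowers the correlation of $\mu_0$ to about $\lambda/n$. The competing explanation $\mu_1$ is more correlated than the model allows. Its residual is zero, however, so AND never leaves it.

### 5.2 Proof Sketch

The lower bounds follow by computing the second moments of $\mu_t$. For Theorem 1(b), the key quantity is
$$\Gamma_i=\mathbb E[1_{x_i\ne0}\,x_{-i}x_{-i}^\top].$$
For binary weights, Cauchy–Schwarz gives $\|\Gamma_i\|_2\le r\rho p$. Below the threshold, the samples containing feature $i$ thus carry only a small part of the variation in the other coordinates. The remaining samples lie in a hyperplane, whose normal is the decoder for feature $i$.

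Discarding the samples that contain feature $i$ is a feasible reweighting. We show that every feasible reweighting halves our bound on the distance to the normal.

## 6 More General Results

### 6.1 Result for General $x$

Define
$$\psi=\min\Big\{\lambda^{\frac{q+1}{q}},\ (\lambda/r)^{\frac{q+2}{q+1}}\Big\},$$
with $\psi=\lambda/r$ when $q=\infty$. The second term attains the minimum when $q=\infty$ or $\lambda\ge r^{-q(q+2)}$.

**Theorem 3 (Main, lower bound).** *Assume (1), $D\ge3(k+r)\lambda/\psi$ and $m\ge750\,kD\psi$.*

*(a) If $q<\infty$, then for every $\ell>0$ the problem is $\epsilon$-ambiguous, where $\epsilon>0$ depends only on $q,r,\lambda,\ell$.*

*(b) If the second term attains the minimum in $\psi$ and $\ell\ge4/\sqrt r$, then the problem is $(\ell/6)$-ambiguous.*

**Theorem 4 (Main, upper bound).** *There are absolute constants $c,C_0>0$ with the following property. Let $q\in[1,\infty]$, $r\ge1$, $\ell\le1/32$ and $m\le c\,kD\psi$. Draw $N\ge C_0\frac{rD}{k\lambda}\log\frac{2D}{\delta}$ samples. With probability at least $1-\delta$, for every $\epsilon\in(0,1)$, Algorithm 1 with $J=O(\log(N/\epsilon))$ runs in time $\mathrm{poly}(W,N,\log\frac1\epsilon)$ and achieves $\mathrm{err}(A,A^*)\le\epsilon\|A^*\|_2$.*

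Theorem 1 is the case $q=\infty$ of these two theorems.

The exponent $(q+2)/(q+1)$ comes from balancing three constraints. Attaching $U$ with weight $t$ costs correlation about $\lambda t/r$, while the pairs cost about $\lambda/n$. This suggests $n\approx r/t$. The decay condition then requires $t^q\gtrsim\pi\approx\lambda/(rt)$, so the best choice is $t\approx(\lambda/r)^{1/(q+1)}$.

### 6.2 The Role of the Initialization

Theorem 4 would be false without the warm start. This follows from the point–plane incidence relation familiar from Cameron and Liebler (1982).

Take a uniformly random line in three-dimensional projective space over $\mathbb F_Q$. Let $x$ indicate the points on the line, and let $x'$ indicate the planes containing it. Both vectors satisfy GCC with $D=Q^3+Q^2+Q+1$, $k=r=Q+1$, $\lambda=1/2$ and $\rho=1/(Q^2+Q+1)\le2/r^2$.

A plane $P$ meets the line in $1+Qx'_P$ points, and $\sum_ix_i=Q+1$. Hence $x'=Bx$ for a matrix $B$ with entries $1/(Q+1)$ and $-1/(Q(Q+1))$. This matrix is invertible, since $\mathbb E[x'x'^\top]\succ0$, and it is not a scaled permutation. So $A^*$ and $A^*B^{-1}$ explain the same data, at a correlation far below $\lambda/r$ when $Q$ is large.

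All our results concern noiseless data. We leave open whether AND itself attains the bound of Theorem 2(b).

## References

- Anandkumar, Ge, Janzamin (2014). Sample complexity analysis for learning overcomplete latent variable models through tensor methods. arXiv:1408.0553.
- Arora, Ge, Kannan, Moitra (2012). Computing a nonnegative matrix factorization – provably. STOC.
- Awasthi, Vijayaraghavan (2018). Towards learning sparsely used dictionaries with arbitrary supports. arXiv:1804.08603.
- Barak, Kelner, Steurer (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. STOC.
- Bhatia, Jain, Kar (2015). Robust regression via hard thresholding. NIPS.
- Blei, Lafferty (2006). Correlated topic models. NIPS.
- Cameron, Liebler (1982). Tactical decompositions and orbits of projective groups. Linear Algebra Appl.
- Cohen, Gillis (2019). Identifiability of complete dictionary learning. arXiv:1808.08765.
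- Diakonikolas, Kamath, Kane, Li, Moitra, Stewart (2016). Robust estimators in high dimensions without the computational intractability. FOCS.
- Lee, Seung (1999). Learning the parts of objects by non-negative matrix factorization. Nature.
- Lerman, McCoy, Tropp, Zhang (2015). Robust computation of linear models by convex relaxation. arXiv:1202.4044.
- Li, Liang (2017). Provable alternating gradient descent for non-negative matrix factorization with strong correlations. ICML; arXiv:1706.04097.
- Li, Liang, Risteski (2016). Recovery guarantee of non-negative matrix factorization via alternating updates. NIPS.
- Liang, Zhang, Fattahi, Zhang (2022). Simple alternating minimization provably solves complete dictionary learning. arXiv:2210.12816.
- Spielman, Wang, Wright (2012). Exact recovery of sparsely-used dictionaries. COLT.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.

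## Appendix A. Complete Proofs

Section A.1 analyzes the construction, and Section A.2 analyzes the algorithm. Section A.3 proves Theorems 3 and 4. Section A.4 treats conservative algorithms.

### A.1 The Construction

**Lemma 5 (Moments).** *Assume (1), $D\ge3(k+r)n$, $tu\le h$ and $\pi t^2u\le1$. Then $\mu_t$ is a probability distribution, and it satisfies GCC whenever*
$$\rho\ge\max\{8\lambda/n,\ 8\lambda t/h,\ \pi t^2\}.$$
*It is binary if $t\in\{0,1\}$. It has order-$q$ decay if $q<\infty$ and $\pi\le t^q$.*

*Proof.* The first three types have total probability at most $pn(1+12\lambda)<1/2$. The filler has probability at most $2\lambda k/h\le1/4$. Every vector has $\ell_1$ norm at most $2h\le r$. Also $|O|\ge D-3n\ge D/2$.

The diagonal entries of $\Delta/p$ are $1+\pi t^2\le2$ on $U$ and at most $12\lambda$ elsewhere. The non-zero off-diagonal entries are at most:

- $4\lambda/n$ between $S_+$ and $S_-$;
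- $\pi h^2/n^2=8\lambda/n$ within $S_+$;
- $\pi th/n=8\lambda t/h$ between $S_+$ and $U$;
- $\pi t^2$ within $U$;
- $2\lambda h/|O|\le2\lambda r/D\le\lambda/n$ within $O$.

The block of $\Delta/p$ on $O$ is decoupled from the rest. It has diagonal $2\lambda$ and a constant off-diagonal entry in $[0,\lambda]$, so its eigenvalues are at least $\lambda$.

Now let $g$ be supported on $U\cup S$, where $S=S_+\cup S_-$. Decompose it orthogonally as $g=g_U+g_\perp+\beta v/\sqrt{2n}$, with $g_\perp$ supported on $S$. Let $P_\pm=\langle g,\mathbf 1_{S_\pm}\rangle$. We bound the contributions to $Z=g^\top\Delta g/p$.

The singles contribute $\|g_U\|_2^2$. Since $2P_+P_-\ge-(P_+-P_-)^2/2=-n\beta^2$, the pairs contribute
$$4\lambda\big(\|g_\perp\|_2^2+\beta^2+2P_+P_-/n\big)\ge4\lambda\|g_\perp\|_2^2.$$
By Jensen's inequality, the bursts contribute at least
$$\pi\big(hP_+/n+t\langle g,\mathbf 1_U\rangle\big)^2=\big(2\sqrt\lambda\,\beta+2\sqrt\lambda\,\beta'+\gamma\big)^2,$$
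where $\beta'=\langle g,\mathbf 1_S\rangle/\sqrt{2n}$ and $\gamma=\sqrt\pi\,t\langle g,\mathbf 1_U\rangle$. Here $|\beta'|\le\|g_\perp\|_2$ and $|\gamma|\le\|g_U\|_2$. Therefore
$$4\lambda\beta^2\le3\Big[\big(2\sqrt\lambda\,\beta+2\sqrt\lambda\,\beta'+\gamma\big)^2+4\lambda\beta'^2+\gamma^2\Big]\le3Z.$$
Adding $4\lambda(\|g_U\|_2^2+\|g_\perp\|_2^2)\le Z$ gives $Z\ge\lambda\|g\|_2^2$.

Only coordinates in $U$ can be fractional. For $0<t<1$, such a coordinate, given that it is non-zero, equals $t$ with probability $\pi/(1+\pi)$ and equals $1$ otherwise. This proves the claim about decay. ∎

**Lemma 6 (Ambiguity).** *Let $F$ be any matrix supported on a block $U\times S$ with $U\cap S=\emptyset$, and let $\mu_t$ be the image of a distribution $\mu_0$ under $I+tF$. Suppose that $\mu_t$ and $\mu_{t'}$ satisfy Definitions 1 and 2, and that $E=(t-t')F$ has $0<\|E\|_2\le\ell$. Then the problem is $(\|E\|_2/4)$-ambiguous.*

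*Proof.* Since $F^2=0$, the instances $(A_0,\mu_t)$ and $(A_0(I+E),\mu_{t'})$ generate the same distribution. Since $(I+E)(I-E)=I$, the matrix $A_0$ is an $\ell$-initialization for both.

For diagonal $\Sigma,\Sigma'\succeq I/2$, restricting to the block $U\times S$ gives
$$\|A_0\Sigma-A_0(I+E)\Sigma'\|_2\ge\sigma_{\min}(A_0)\|\Sigma-\Sigma'-E\Sigma'\|_2\ge\sigma_{\min}(A_0)\|E\|_2/2.$$
The triangle inequality finishes the proof. ∎

### A.2 The Algorithm

**Lemma 7 (Overlap).** *Under Definitions 1 and 2 with $q<\infty$,*
$$\|\Gamma_i\|_2\le p\big(7\rho^{\frac q{q+1}}+4r\rho^{\frac{q+1}{q+2}}\big).$$
*For $q=\infty$, we have $\|\Gamma_i\|_2\le r\rho p$.*

*Proof.* If $\rho=0$ then $\Gamma_i=0$, so assume $\rho>0$. For a unit vector $g$, Cauchy–Schwarz gives $\langle g,x_{-i}\rangle^2\le r\sum_{j\ne i}g_j^2x_j$. Thus
$$\mathbb E[x_i\langle g,x_{-i}\rangle^2]\le r\rho p. \tag{2}$$
This settles the case $q=\infty$.

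For finite $q$, decay implies $\mathbb E[x_i^2\mid x_i\ne0]\ge1/3$. As Li and Liang observed, it follows that $\Pr[x_i\ne0]\le6p$ and $\Pr[0<x_i\le s]\le6ps^q$.

Split $\Gamma_i$ according to whether $x_i>s$. By (2), the part with $x_i>s$ has norm at most $r\rho p/s$. Call the other part $\Gamma'$.

The entries of $\Gamma'$ are non-negative and sum to at most $6r^2ps^q$. Each off-diagonal entry is at most $\rho p$. The off-diagonal part therefore has Frobenius norm at most $rp\sqrt{6\rho s^q}$.

For any $s'>0$, the diagonal entries satisfy
$$\Gamma'_{jj}\le\mathbb E[1_{x_i\ne0}\,x_j]\le\rho p/s'+6p(s')^q\qquad(j\ne i).$$
Take $s=\rho^{1/(q+2)}$ and $s'=\rho^{1/(q+1)}$, and add the three bounds. ∎

Let $\hat\Delta$ and $\hat\Gamma_i$ be the empirical versions of $\Delta$ and $\Gamma_i$.

**Lemma 8 (Sampling).** *Under the hypotheses of Theorem 4, with probability at least $1-\delta$,*
$$\hat\Delta\succeq\tfrac12\lambda pI\qquad\text{and}\qquad\hat\Gamma_i\preceq\hat\Delta/32^2\quad\text{for all }i. \tag{3}$$

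*Proof.* We use the matrix Chernoff bounds (Tropp, 2012, Theorem 1.1). If $Y$ is a sum of independent positive semidefinite $D\times D$ matrices of norm at most $r$, then
$$\Pr\big[\lambda_{\min}(Y)\le\tfrac12\lambda_{\min}(\mathbb EY)\big]\le De^{-\lambda_{\min}(\mathbb EY)/(8r)},$$
and $\Pr[\|Y\|_2\ge\theta]\le D\,2^{-\theta/r}$ for all $\theta\ge6\|\mathbb EY\|_2$.

Here $\|x\|_2^2\le r$, and Lemma 7 gives $\|\Gamma_i\|_2\le11\sqrt c\,\lambda p$ for $c\le1$. Choose $c$ with $66\sqrt c\le1/2048$. Apply the first bound to $N\hat\Delta$, and the second to each $N\hat\Gamma_i$ with $\theta=N\lambda p/2048$. A union bound completes the proof. ∎

For the rest of this section assume (3) and $\ell\le1/32$. Let $M=I+\Sigma^{-1}E$. This matrix has unit diagonal and satisfies
$$Mz=\Sigma^{-1}x,\qquad A_0M^{-1}=A^*\Sigma,\qquad\|M-I\|_2\le\tfrac1{24},\qquad\|M^{-1}-I\|_2\le\tfrac1{23}.$$
Fix $i$. Put $b^*=M^\top e_i$, $a^*=M^{-1}e_i$ and $d=\|b^*\|_C^2$. Let $\chi=1_{x_i\ne0}$, viewed as a vector of sample weights. Note that $\langle b^*,z\rangle=x_i/\Sigma_{ii}$ vanishes wherever $\chi=0$.

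**Lemma 9 (Ridge step).** *Every $f\in H$ satisfies $\|f\|_\chi\le\|f\|_C/8$.*

*Proof.* Write $z=\langle b^*,z\rangle a^*+z'$, where $z'=(\Sigma+E)^{-1}x_{-i}$. By (3), every $b$ satisfies
$$\hat{\mathbb E}[\chi\langle b,z'\rangle^2]\le\|b\|_C^2/32^2. \tag{4}$$
We have $Cb^*=da^*+o$, where $o=\hat{\mathbb E}[\langle b^*,z\rangle z']$. By (4) and Cauchy–Schwarz, $|\langle b,o\rangle|\le\sqrt d\,\|b\|_C/32$ for every $b$.

Let $K=(C+\tau I)^{-1}$ and $\xi=d(a^*-e_i)+\tau(b^*-e_i)$. Then $\|\xi\|_2\le(d+\tau)/23$, and
$$b^*=(d+\tau)Ke_i+Ko+K\xi. \tag{5}$$
The matrix $K$ commutes with $C$. It satisfies $\|\tau K\|_2\le1$ and $\|C^{1/2}K\|_2\le1/(2\sqrt\tau)$.

Take the $i$-th coordinate of (5), use $b^*_i=1$, and multiply by $\tau/(d+\tau)$. This gives
$$\Big|\frac\tau{d+\tau}-\tau K_{ii}\Big|\le\frac{\sqrt{d\tau}}{64(d+\tau)}+\frac1{23}<\frac2{15}.$$
By the choice of $\tau$, we get $\tau/(d+\tau)\in[\frac15,\frac45]$. Hence $(d+\tau)/(2\sqrt{d\tau})\le5/4$.

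For $f\in H$, take the inner product of (5) with $Cf$. The first term on the right vanishes. Using $Cb^*=da^*+o$ and $I-KC=\tau K$, we obtain
$$d\langle f,a^*\rangle=-\langle\tau Kf,o\rangle+\langle KCf,\xi\rangle.$$
Since $\|\tau Kf\|_C\le\|f\|_C$ and $\|KCf\|_2\le\|f\|_C/(2\sqrt\tau)$,
$$\sqrt d\,|\langle f,a^*\rangle|\le\big(\tfrac1{32}+\tfrac5{92}\big)\|f\|_C.$$
Finally, (4) gives $\|f\|_\chi\le\sqrt d\,|\langle f,a^*\rangle|+\|f\|_C/32\le\|f\|_C/8$. ∎

**Lemma 10 (Update).** *There is a scalar $\beta$ with $0<|\beta|\le\sqrt d$ such that $\|b_j-b^*/\beta\|_C\le2^{-j}$ for all $j$. The feasible set of the $j$-th reweighting step contains a cube of side $4^{-j}/5$.*

*Proof.* Write $b^*=\beta b_0+f_0$ with $f_0\in H$. This decomposition is $C$-orthogonal, so $|\beta|\le\sqrt d$. Moreover,
$$\|f_0\|_C^2=f_0^\top Cb^*\le\sqrt d\,\|f_0\|_\chi.$$
By Lemma 9, $\|f_0\|_C\le\sqrt d/8$, and so $|\beta|\ge7\sqrt d/8$. Thus $\bar b=b^*/\beta$ lies in $b_0+H$, and $\|b_0-\bar b\|_C\le1/7$.

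Suppose that $\|b_j-\bar b\|_C\le2^{-j}$. The weights $1-\chi$ satisfy
$$\|b_j\|_{1-\chi}=\|b_j-\bar b\|_{1-\chi}\le2^{-j},\qquad\|f\|_{1-\chi}^2\ge\tfrac{63}{64}\|f\|_C^2\quad(f\in H).$$
Since $\|b_j\|_C\le3$, every $w\in[0,1]^N$ within $\ell_\infty$ distance $4^{-j}/5$ of $1-\chi$ is feasible.

Now take any feasible $w$. The triangle inequality gives $\|\bar b\|_w\le3\cdot2^{-j}$. Let $f=b_{j+1}-\bar b\in H$. The optimality of $b_{j+1}$ gives $\hat{\mathbb E}[w\langle b_{j+1},z\rangle\langle f,z\rangle]=0$. As $\langle\bar b,z\rangle$ vanishes wherever $\chi=0$,
$$\tfrac34\|f\|_C^2\le\|f\|_w^2=-\hat{\mathbb E}[w\langle\bar b,z\rangle\langle f,z\rangle]\le\|\bar b\|_w\|f\|_\chi\le\tfrac38\,2^{-j}\|f\|_C.$$
Therefore $\|f\|_C\le2^{-j-1}$. ∎

### A.3 Proof of the Main Theorems

**Proof of Theorem 3.** *Case 1: the second term attains the minimum in $\psi$.* Put
$$s=(32\lambda/h)^{1/(q+1)}\le1,\qquad n=\lceil h/s\rceil,$$
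with $s=1$ when $q=\infty$. Then $n\le2h/s\le\lambda/\psi$, so $D\ge3(k+r)n$. Also $\pi\le16\lambda/(hs)$, and this bound equals $s^q/2$ when $q$ is finite.

Let $1\le u\le h/s$ and $0\le t\le s$. Then $tu\le h$ and $\pi t^2u\le16\lambda\le1$, so Lemma 5 applies. The correlation it requires is at most
$$\frac{16\lambda s}h=\frac12\Big(\frac{32\lambda}h\Big)^{\frac{q+2}{q+1}}\le\frac{128^{3/2}}2\,\psi<750\,\psi.$$
The decay condition holds for $t\in\{0,s\}$. For finite $q$ it also holds for all $t\in[2^{-1/q}s,\,s]$.

For (a), take $u=1$ and apply Lemma 6 to two sufficiently close points of this interval.

For (b), let $\kappa=2ns^2/h^2$. Then $2s/h\le\kappa\le4s/h\le16/r\le\ell^2$. Take $u=\lfloor\ell^2/\kappa\rfloor$, which lies in $[1,h/(2s)]$. We get $\|sF\|_2=\sqrt{u\kappa}\in[\ell/\sqrt2,\ell]$. Apply Lemma 6 with $t=s$ and $t'=0$, and note that $4\sqrt2<6$.

*Case 2: $q<\infty$ and $\psi=\lambda^{(q+1)/q}$.* Here a smaller construction suffices. Give $e_1$ probability $p$, and give $e_2+te_1$ probability $2\lambda p$. Use the filler on $O=\{3,\dots,D\}$, and put the remaining probability on zero. This is possible because $p\le1/3$.

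As in Lemma 5, the filler block of $\Delta/p$ has off-diagonal entries at most $2\lambda r/D\le\psi\le\lambda$, and eigenvalues at least $\lambda$. The other block is
$$\begin{pmatrix}1+2\lambda t^2&2\lambda t\\2\lambda t&2\lambda\end{pmatrix}.$$
Its determinant is $2\lambda$ and its trace is at most $2$, so its eigenvalues are at least $\lambda$.

For $t\in[(2\lambda)^{1/q},(4\lambda)^{1/q}]$, the decay condition holds and $2\lambda t\le8\psi$. Apply Lemma 6 with $F=e_1e_2^\top$ to two sufficiently close points of this interval. ∎

In every case above, the columns of $E$ have $\ell_1$ norm at most $1/2$. If $A_0$ has entries in $[1,2]$, both feature matrices are therefore non-negative. So the obstruction persists when $A^*\ge0$ is required.

**Proof of Theorem 4.** Condition on (3). Then $d\le16/9$ and $\lambda_{\min}(C)\ge\lambda p/4$. We also have $N\ge r/(\lambda p)\ge D$. Lemma 10 gives
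$$\|\beta b_J-b^*\|_2\le3\sqrt N\,2^{-J}.$$
Since $b^*_i=1$ and $\|b^*\|_2\le25/24$, normalizing the $i$-th entry changes this bound by only a constant factor once it is below $1/2$. Hence $\|\hat M-M\|_2=O(N2^{-J})$. Because $A_0M^{-1}=A^*\Sigma$ and $\|M^{-1}\|_2\le24/23$, taking $J=O(\log(N/\epsilon))$ gives the stated error.

It remains to bound the running time. The function $\varphi(\tau)=\tau[(C+\tau I)^{-1}]_{ii}$ is increasing and satisfies $\varphi(2\tau)\le2\varphi(\tau)$. It is at most $1/3$ at $\tau=1/(3[C^{-1}]_{ii})$, and at least $1/2$ at $\tau=\|C\|_2=O(r)$. Repeated doubling therefore finds a valid $\tau$ in $O(\log N)$ steps.

The reweighting constraints consist of a linear inequality and a linear matrix inequality in $w\in[0,1]^N$. By the volume bound in Lemma 10, the ellipsoid method finds a feasible point in time $\mathrm{poly}(N,j)$. ∎

### A.4 Conservative Algorithms

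**Proof of Theorem 2(a).** Take $u=1$ and $n=\lfloor\ell^2h^2/2\rfloor$. Since $\ell^2h\ge4$, we have $n\ge h$ and $\ell^2h^2/4\le n\le(r\ell)^2/8$. It follows that
$$\|F\|_2\in[\ell/\sqrt2,\ell],\qquad D\ge3(k+r)n,\qquad 8\lambda/n\le512\lambda/(r\ell)^2.$$
By Lemma 5, $(A^*,\mu_0)$ is an instance.

Let $A_0=A^*(I-F)$. Then $y=A_0(I+F)x$, and $(I+F)x$ has the binary distribution $\mu_1$. A conservative algorithm therefore returns $A_0$. Restricting to the block $U\times S$, as in Lemma 6, gives $\mathrm{err}(A_0,A^*)\ge\sigma_{\min}(A^*)\|F\|_2$. ∎

**Proof of Theorem 2(b).** Start with $B=A_0^\dagger$ and repeat
$$\tilde x_i=1_{(By)_i\ge1/2}\quad(i\in[D]),\qquad B\leftarrow\mathbb E[\tilde xy^\top]\,\mathbb E[yy^\top]^\dagger.$$
Output $B^\dagger$. This algorithm is conservative. In terms of $G=BA^*$, the update is $G\leftarrow\mathbb E[\tilde xx^\top]\Delta^{-1}$, and the output is $A^*G^{-1}$.

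Write the $i$-th row of $G$ as $\sigma e_i+f$ with $f_i=0$. Suppose that $\sigma\ge3/4$ and $\|f\|_2\le\epsilon\le2\ell$. This holds initially with $\epsilon=2\ell$, because $G=\Sigma^{-1}(I+E\Sigma^{-1})^{-1}$. A mistake $\tilde x_i\ne x_i$ requires $|\langle f,x\rangle|\ge1/4$.

We now use the truncation and pair counting of Li and Liang. Let $g_j=|f_j|$ if $|f_j|\ge1/(8r)$, and $g_j=0$ otherwise. Then $\|g\|_1\le8r\epsilon^2$. A mistake implies $\langle g,x\rangle\ge1/8$, and hence
$$\sum_{j\ne l}g_jg_lx_jx_l\ge\tfrac1{64}-\epsilon^2\ge\tfrac3{256}.$$
The left side has expectation at most $\rho p\|g\|_1^2$. By Markov's inequality, $\Pr[\tilde x_i\ne x_i]\le74^2r^2\epsilon^4\rho p$.

Let $g^+$ be the new row. Then $\langle g^+-e_i,x\rangle$ is the $L^2$ projection of $\tilde x_i-x_i$ onto the linear functions of $x$. So $\lambda p\|g^+-e_i\|_2^2\le\Pr[\tilde x_i\ne x_i]$, and for small enough $c$,
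$$\|g^+-e_i\|_2\le74r\epsilon^2\sqrt{\rho/\lambda}\le148\sqrt c\,\epsilon\le\epsilon/2.$$
By induction, $G$ converges to $I$ geometrically.

This argument uses only the off-diagonal and eigenvalue bounds on $\Delta$. Take $\rho=c\lambda/(r\ell)^2$, and note that $(r\ell)^2\ge r$. By the scalar and matrix Chernoff bounds, with high probability both bounds hold up to a factor of two for the empirical distribution of $O((r\ell)^2\log D/(\lambda p))$ samples. After decreasing $c$, the proof applies to that distribution. If the sample has rank below $D$, the algorithm returns $A_0$, so it remains conservative. ∎

Finally, we show that a small perturbation of the initialization does not free AND. We consider $\alpha=1/4$ and expected updates, with each stage run to its limit $\mathbb E[yz^\top]\mathbb E[zz^\top]^{-1}$.

**Proposition 11 (Stability).** *Suppose $y=A_0x'$, where $x'$ is binary and $\Delta'=\mathbb E[x'x'^\top]\succ0$. Start AND at $A_0(I+G)^{-1}$ with $G$ sufficiently small. Then the output of every stage is within $O(\|G\|_2)$ of $A_0$, with a constant depending on the instance.*

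*Proof.* Let $\circ$ denote the entrywise product. For small $G$, the decoding is $z=x'+x'\circ Gx'$. One stage therefore replaces $G$ by the smooth function
$$\Psi(G)=\mathbb E[(x'\circ Gx')z^\top]\,\mathbb E[x'z^\top]^{-1}.$$
Its derivative at zero is $L(G)=\mathbb E[(x'\circ Gx')x'^\top]\Delta'^{-1}$.

Use the inner product $\langle G,G'\rangle=\mathbb E\langle Gx',G'x'\rangle$. Then $\langle LG,G'\rangle=\mathbb E\langle x'\circ Gx',G'x'\rangle$, so $L$ is self-adjoint with spectrum in $[0,1]$. Its eigenspace $\mathcal V$ for the eigenvalue $1$ consists of the matrices with $x'\circ Gx'=Gx'$ almost surely. The map $\Psi$ fixes every small element of $\mathcal V$.

Write $G=V+P$ with $V\in\mathcal V$ and $P\perp\mathcal V$. By continuity of the derivative, there is $\kappa<1$ such that $\|\Psi(G)-V\|\le\kappa\|P\|$ near zero. Each stage thus shrinks $\|P\|$ by a factor $\kappa$ and moves $G$ by at most $2\|P\|$. The total movement is at most $2\|G\|/(1-\kappa)$. ∎
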